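# Quantized Scaling Laws of Limit Architectures: The Depth Exponents of a Smooth Nonexpansive Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws describe how a model improves as it grows, but little is known about which exponents they can have. Shu, Jia, Meng and Xu identify the scaling law of model size with the rate at which a stack of blocks approaches its limit architecture. We ask which rates are possible for smooth blocks that are nonexpansive in the Euclidean norm. We attach to each direction an even integer, the order at which the block begins to shorten it, and show that these integers determine the answer.

We prove that: (i) every convergent orbit of a $C^\infty$ nonexpansive map in $\mathbb R^d$ converges exponentially, or exactly like $n^{-1/(2k)}$ for an integer $k\ge1$, or more slowly than every power, and the last case is impossible for analytic maps; (ii) at most $d$ exponents occur at a fixed point, and Taylor expansions along straight lines determine exactly which; (iii) for averaged blocks the exponents do not depend on the order of stacking, and the classification persists when the layers only condense, at a polynomial rate, to such blocks; (iv) for an analytic block the $L^q$ distance to the limit architecture obeys the same law. The quantization fails if nonexpansiveness is weakened to $\mathrm{Lip}(T)\le1$, and it fails in the $\ell_1$ norm.

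## 1 Introduction

The loss of a foundation model often decreases as a power of its size [2, 3]. The exponent is usually treated as a real parameter to be fitted. Shu, Jia, Meng and Xu [1] proposed a setting in which it becomes a mathematical object. They write a network as a product $T_n\circ\cdots\circ T_1\circ f_0$ of basic functional blocks, call its limit the *limit architecture*, and study the scaling law of model size through the rate of convergence to that limit. For nonexpansive blocks satisfying a linear error bound they obtain the estimate $P^{-1/2}$, where the model size $P$ is proportional to $n$. They leave open the rate for a general block at the critical value $\mathrm{Lip}(T)=1$ [1, Section 7.2].

This suggests a question: **which numbers can be the exponent of such a scaling law?**

For merely Lipschitz blocks every positive number can, as $x\mapsto x-x|x|^s$ shows. However, softmax attention, LayerNorm with $\epsilon>0$, and activations such as GELU or tanh are real analytic. In one dimension, a nonexpansive map $x-cx^j+\cdots$ must have $j$ odd, so its exponent is $1/(j-1)=1/(2k)$. In higher dimensions an orbit can rotate, follow a curved valley, or be driven by other coordinates. These effects can produce fractional and irrational exponents even for polynomial maps (Section 7). We show that Euclidean nonexpansiveness prevents this in every dimension.

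Our findings fall into four parts.

- **Quantization.** A smooth nonexpansive block admits only the power laws $n^{-1/2},n^{-1/4},n^{-1/6},\dots$. Rates such as $n^{-1}$, $n^{-1/3}$ and $n^{-1/2}\log n$ never occur. No gradient structure, error bound or algebraicity is assumed.
- **Prediction of the exponents.** We give a necessary and sufficient condition, in terms of one-variable Taylor expansions, for $1/(2k)$ to be the exponent of some orbit. For polynomial blocks this gives a sharp exponent independent of the dimension.
- **Untied layers.** The classification extends to finite collections of blocks and to condensing sequences.
- **Two-sided scaling laws.** For an analytic block, the mean squared distance to the limit architecture decays exponentially or exactly like $P^{-1/k}$.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 introduces the type of a direction. Sections 5 and 6 state the classification and the scaling laws. Section 7 tests the hypotheses, and Section 8 concludes. The proofs are in the appendices.

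## 2 Related Work

### 2.1 Infinite Depth and Scaling Laws

Repeated application of one block underlies universal Transformers [4] and deep equilibrium models [5]. Pethick [6] designs recurrent-depth models from a fixed-point viewpoint by controlling the Lipschitz constants of their components. Schwethelm et al. [7] fit empirical scaling laws for looped language models. We work in the framework of [1], where the blocks are given and the depth tends to infinity.

### 2.2 Rates of Fixed-Point Iterations

For averaged maps the residual $|x_{n+1}-x_n|$ is $O(n^{-1/2})$, and the sharp constant is known [8]. This gives no rate for the distance to the limit. Borwein, Li and Tam [9] bound that distance from above under Hölder error bounds, also for several operators used with bounded gaps. Lins [10] proves exponential convergence for convergent orbits of piecewise affine nonexpansive maps.

Two results on exact rates are closest to ours. Ochiai, Sekiguchi and Waki [11] obtain rates of the form $n^{-1/(2k)}$ for alternating projections between certain semialgebraic sets and a line, where the iteration is one-dimensional. Choi and Hung [12], building on [13], show that slowly converging analytic gradient flows have exact power rates, with exponents in a finite set of rationals. Our maps need be neither gradient steps nor analytic. We identify the set of exponents and show that each of its elements is attained.

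### 2.3 Finite Type and Rigidity

For a smooth convex *function*, orders of vanishing along lines define a flag of subspaces and a positive weighted homogeneous leading term. This is due to Schulz [14]; related results for convex domains are in [15, 16]. Proposition 1 is an analogue for nonexpansive *maps*. In place of convexity we use a quadratic identity familiar from the stress energies of rigidity theory [17]. The alternative between dominant slow and fast components is in the spirit of Merle and Zaag [18], and the construction of exceptional orbits follows the topological idea of Ważewski [19].

## 3 Formulation of the Exponent Problem

### 3.1 Prerequisites

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$. For a token matrix this is the Frobenius norm. Write $L(T)$ for the Lipschitz constant of $T$, and $\mathrm{Lip}(T)=\lim_n L(T^n)^{1/n}$ for the Lip number used in [1]. For sequences, $a_n\lesssim b_n$ means $a_n\le Cb_n$ for large $n$, and $a_n\asymp b_n$ means that both $a_n\lesssim b_n$ and $b_n\lesssim a_n$.

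**Definition 1 (Smooth block).** A *smooth block at $p$* is a $C^\infty$ map $T:\Omega\to\mathbb R^d$ on an open convex neighborhood of $p$, with $Tp=p$ and $L(T)\le1$. It is an *analytic block* if it is real analytic.

Small balls about $p$ are invariant, so blocks at $p$ can be composed. A block is *strongly quasi-nonexpansive* at $p$ if, for some $\gamma>0$,
$$|Tx-p|^2\le|x-p|^2-\gamma|Tx-x|^2\qquad(x\in\Omega).\tag{1}$$
Every averaged block has this property.

### 3.2 Three Regimes of Convergence

**Definition 2.** A sequence $x_n\to p$ follows

- an *exponential law* if $|x_n-p|\lesssim\beta^n$ for some $\beta<1$;
- a *power law with exponent* $\alpha>0$ if $|x_n-p|\asymp n^{-\alpha}$;
- a *subpolynomial law* if $n^\alpha|x_n-p|\to\infty$ for every $\alpha>0$.

These cases are mutually exclusive. A general convergent sequence belongs to none of them.

## 4 Research Tools

In this section $T$ is a smooth block at $p=0$, and $M=T'(0)$. The proofs are in Appendix A.

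### 4.1 The Type of a Direction

**Definition 3 (Defect, type and exponent set).** The *defect* of $T$ is
$$\Delta_T(x,y)=|x-y|^2-|Tx-Ty|^2\ge0.$$
The *type* $\nu_T(v)$ of a vector $v$ is the order of vanishing of $s\mapsto\Delta_T(sv,0)$ at $s=0$. This function is nonnegative, so $\nu_T(v)\in\{2,4,6,\dots,\infty\}$. Put
$$V_m(T)=\{v:\nu_T(v)\ge m\},\qquad
\Lambda(T)=\Big\{\frac1{\nu_T(v)-2}:\ 4\le\nu_T(v)<\infty\Big\}.$$

Types are measured only along lines. The next result shows that they control the block on a full neighborhood.

**Proposition 1.** *Each $V_m(T)$ is a linear subspace. In particular, $\Lambda(T)$ has at most $d$ elements.*

*Fix an even $m\ge4$ and an orthonormal basis $e_1,\dots,e_d$ adapted to the flag $V_m\subset V_{m-2}\subset\cdots\subset V_2=\mathbb R^d$. Set*
$$m_i=\min\{\nu_T(e_i),m\},\qquad \Phi(x)=\sum_i\langle x,e_i\rangle^{m_i}.$$
*There are $c,C>0$ such that, for all small $x$,*

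*(i) $c\,\Phi(x)\le\Delta_T(x,0)+|x|^m\le C\,\Phi(x)$;*

*(ii) $|\langle Tx,Mv\rangle-\langle x,v\rangle|\le C\,\Phi(x)^{1-1/m}$ for every unit vector $v\in V_m$.*

*The constants and the neighborhood can be chosen uniformly as the base point ranges over a compact set of fixed points sharing the same type function.*

### 4.2 Types of Stacked Blocks

**Proposition 2.** *Let $S$ and $T$ be smooth blocks at $0$. Below, $M^{-1}$ denotes the preimage.*

*(i) $V_m(S\circ T)=V_m(T)\cap M^{-1}V_m(S)$.*

*(ii) $V_m(T^d)=\bigcap_{j=0}^{d-1}M^{-j}V_m(T)$, and this is the largest $M$-invariant subspace of $V_m(T)$.*

*(iii) If $T$ satisfies (1), then $M$ is the identity on $V_4(T)$, and $V_m(S\circ T)=V_m(S)\cap V_m(T)$.*

*(iv) Let $|v|=1$. If $|Mv|<1$, then $\nu_T(v)=2$. Otherwise*
$$\nu_T(v)=1+\inf\{j\ge2:\ \langle D^jT(0)[v,\dots,v],Mv\rangle\ne0\}.$$

### 4.3 Examples: Exponent Sets of Basic Blocks

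**Example 1 (Coordinatewise blocks).** Near $0$, the map $Tx=(x_i-x_i^{2k_i+1})_{i\le d}$ has $\Lambda(T^d)=\{1/(2k_1),\dots,1/(2k_d)\}$. Mixing coordinates can remove exponents. For $T(u,v)=(v-v^5,\,u-u^3)$ we have $\Lambda(T)=\{1/2,1/4\}$, while $\Lambda(T^2)=\{1/2\}$.

**Example 2 (Pre-LayerNorm blocks).** Let $\sigma$ be an analytic, nonpolynomial activation. Write $x=t(1,-1)+t'(1,1)\in\mathbb R^2$. LayerNorm with unit gain and shift $(1,1)$ gives
$$LN(x)=\phi(t)(1,-1)+(1,1),\qquad \phi(t)=t/\sqrt{t^2+\epsilon}.$$
For suitable weights, $T=I+W_2\,\sigma(W_1LN(\cdot))$ therefore fixes $t'$ and acts by
$$t\mapsto t+g(\phi(t)),\qquad g(y)=\sum_{j=0}^{2k+1}c_j\,\sigma(a_jy+b).$$
Choose $b$ at which no derivative of $\sigma$, including $\sigma$ itself, vanishes. Choose distinct $a_j$. A Vandermonde system then gives $c_j$ with $g(y)=-y^{2k+1}+O(y^{2k+2})$. The derivative of $t+g(\phi(t))$ lies in $[0,1]$ near $0$. Thus $T$ is an analytic block at $0$ with $\Lambda(T^2)=\{1/(2k)\}$.

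## 5 The Necessary and Sufficient Condition for a Depth Exponent

We treat in turn one repeated block, a finite collection of blocks, and a condensing sequence. The proofs are in Appendix B.

**Theorem 3 (One block).** *Let $T$ be a smooth block at $p$, and put*
$$\Lambda=\Lambda(T^d)\subset\{\tfrac12,\tfrac14,\tfrac16,\dots\}.$$

*(i) Every orbit $x_n=T^nx_0$ converging to $p$ follows an exponential law, a power law with exponent in $\Lambda$, or a subpolynomial law.*

*(ii) If $T$ is analytic, the subpolynomial case does not occur.*

*(iii) Every $\alpha\in\Lambda$ is the exponent of orbits that converge to $p$ and start arbitrarily close to $p$.*

Thus $\alpha$ is the exponent of an orbit converging to $p$ if and only if, for some $v$, the function
$$s\mapsto s^2|v|^2-|T^d(p+sv)-p|^2$$
vanishes at $0$ to order exactly $2+1/\alpha$.

**Theorem 4 (Finitely many blocks).** *Let $S_1,\dots,S_r$ be smooth blocks at $p$ satisfying (1). Let $x_n=T_nx_{n-1}$, where $T_n\in\{S_1,\dots,S_r\}$ and, for some $J$, every $S_i$ occurs among any $J$ consecutive layers. Then all three conclusions of Theorem 3 hold with*
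$$\Lambda=\Lambda(S_r\circ\cdots\circ S_1),$$
*where (ii) requires every $S_i$ to be analytic. This set is determined by the subspaces $\bigcap_iV_m(S_i)$, and so does not depend on the order of the layers.*

**Theorem 5 (Condensing blocks).** *Let $\bar T_n$ be a sequence of layers as in Theorem 3 or 4, with exponent set $\Lambda$. Let $T_n$ be arbitrary maps satisfying, on a fixed neighborhood of $p$,*
$$|T_nx-\bar T_nx|\le\epsilon_n,\qquad \sum_{i\ge n}\epsilon_i\lesssim n^{-b}\quad\text{for some }b>0.$$
*If $x_n=T_nx_{n-1}$ converges to $p$, then exactly one of the following holds:*

*(i) $|x_n-p|\lesssim n^{-b}$;*

*(ii) $|x_n-p|\asymp n^{-\alpha}$ for some $\alpha\in\Lambda$ with $\alpha<b$;*

*(iii) the convergence is subpolynomial.*

*Case (iii) does not occur when the $\bar T_n$ are analytic.*

**Corollary 1 (Polynomial blocks).** *Suppose the blocks in Theorem 3 or 4 are polynomials of degree at most $\kappa\ge2$. Then every orbit converging to $p$ satisfies $|x_n-p|\lesssim n^{-1/(\kappa-1)}$, whatever the dimension and the number of blocks. For odd $\kappa$ this exponent is attained by $x\mapsto x-x^\kappa$.*

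**Remark 1.**

(i) The layers $T_n$ in Theorem 5 need not be smooth or nonexpansive. Case (i) cannot be removed, because small translations of the identity produce the rate $n^{-b}$ for any $b$.

(ii) The estimate $P^{-1/2}$ in [1, Section 7.2] assumes (1) together with $|x-p|\le C|x-Tx|$. These imply $|Tx-p|^2\le(1-\gamma/C^2)|x-p|^2$, so they place the block in the exponential regime. For smooth blocks outside that regime, $n^{-1/2}$ is the fastest possible rate.

## 6 Scaling Laws

The proofs for this section are in Appendix C.

### 6.1 Scaling Law of Training Steps

A gradient step on a convex loss is itself a nonexpansive map.

**Corollary 2.** *Let $\ell:\mathbb R^d\to\mathbb R$ be convex and analytic, with a minimizer and a $G$-Lipschitz gradient. Let $W_{K+1}=W_K-\eta\nabla\ell(W_K)$ with $0<\eta\le1/G$, and let $W^*=\lim W_K$. Either the convergence is exponential, or there is an integer $k\ge1$ with*
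$$|W_K-W^*|\asymp K^{-1/(2k)},\qquad \ell(W_K)-\min\ell\asymp K^{-1-1/k}.$$

### 6.2 Scaling Law of Model Size

Different inputs may converge to different fixed points and at different rates. Nevertheless, one exponent governs the whole architecture.

**Theorem 6.** *Let $T$ be analytic and nonexpansive on an open convex set $\Omega$. Let $D\subset\Omega$ be compact and convex, with $T(D)\subset D$ and with a fixed point in its interior. Suppose that $T^*x=\lim_nT^nx$ exists for every $x\in D$. Then $\Lambda(T^d)$ is the same at every fixed point of $T$.*

*(i) If $\Lambda(T^d)$ is empty, then $\sup_D|T^n-T^*|\lesssim\beta^n$ for some $\beta<1$.*

*(ii) Otherwise, let $1/(2k)=\min\Lambda(T^d)$. For every Borel probability measure $\mu$ with support $D$ and every $1\le q\le\infty$,*
$$\|T^n-T^*\|_{L^q(\mu)}\asymp n^{-1/(2k)}.$$

Take $\mu$ to be the law of the embedded input $f_0(x)$, and count model size as $P\propto n$, as in [1]. If the labels come from the limit architecture $T^*\circ f_0$, then the squared risk of $T^n\circ f_0$ is exponentially small or of exact order $P^{-1/k}$.

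## 7 Roles of the Hypotheses

**Example 3 (The Lip number cannot replace $L(T)$).** Let $0<\lambda<1$, and let $j$ be an integer with $j\lambda>1$. On a small disc about $0$, put
$$T(u,v)=\big(u(1-u^2),\ v(1-\lambda u^2-v^{2j})\big).$$
Each coordinate is multiplied by a number in $[0,1]$, so (1) holds with $\gamma=1$. The origin is the only fixed point, and $T^n\to0$ uniformly. Since $T'(0)=I$, the chain rule gives $\mathrm{Lip}(T)=1$.

Suppose $u_0v_0\ne0$. From $u_{n+1}^{-2}=u_n^{-2}+2+O(u_n^2)$ we get $u_n^2=1/(2n)+O(n^{-2}\log n)$. Hence $|v_n|\lesssim n^{-\lambda/2}$, so $\sum v_n^{2j}<\infty$, and then $|v_n|\asymp n^{-\lambda/2}$. Every exponent in $(0,1/2)$ therefore occurs for a polynomial map satisfying (1) and $\mathrm{Lip}(T)=1$.

**Example 4 (The norm matters).** Let
$$T(u,v)=(u-u^3-u^7+v^5,\ v+u^3-v^5).$$
Near $0$ its Jacobian is nonnegative with column sums at most one, so $T$ is nonexpansive in $\ell_1$.

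Put $w=u^3-v^5$ and consider small points with $v>0$ and $|w|\le v^5/2$. There $u\asymp v^{5/3}$. Denote values after one step by a subscript $+$. By the mean value theorem,
$$w_+=(1-3\xi^2-5\zeta^4)w-3\xi^2u^7,\qquad \xi\asymp v^{5/3},\quad\zeta\asymp v.$$
Thus $|w_+|\le v^5/2-\xi^2v^5\le v^5/2-2v^9\le v_+^5/2$. Also $u+v$ decreases by $u^7\asymp(u+v)^{35/3}$. The orbit therefore stays in this region and has exponent $3/32$.

**Example 5 (Regularity and interior limits).** For large noninteger $s$, the map $x-x|x|^s$ has many derivatives and has exponent $1/s$. The $C^\infty$ block $x-xe^{-1/x^2}$ follows a subpolynomial law. The map $x-x^2$ is nonexpansive on $[0,1/2]$ and has exponent $1$, so nonexpansiveness is needed on a full neighborhood of the limit.

## 8 Conclusions

A smooth Euclidean nonexpansive block can approach its limit architecture at a power rate only with exponent $1/(2k)$. The integers $k$ that occur are determined by the orders at which its $d$-th iterate shortens straight lines through the fixed point. For an analytic block they are the same at all fixed points, and the largest one sets the scaling law of model size.

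These results concern given blocks at large depth. They do not assert that trained Transformers are nonexpansive, and they do not cover ReLU blocks or weights retrained at each depth. We do not know whether quantization holds for every smooth Riemannian metric.

## Appendix A. Proofs for Section 4

### A.1 Preliminaries

Suppose $\sum a_i=0$ and $\sum a_ix_i=0$. Expanding the squares gives
$$\sum_{i,j}a_ia_j\Delta_T(x_i,x_j)=2\Big|\sum_ia_iTx_i\Big|^2\ge0.\tag{A1}$$
Call a symmetric function $\Delta\ge0$ on pairs of points of a convex set a *defect kernel* if it vanishes on the diagonal and satisfies the inequality in (A1).

Let $z=\sum\lambda_ix_i$ be a convex combination. Giving $x_i$ the weight $\lambda_i$ and $z$ the weight $-1$ shows that
$$\Delta(x_i,x_j)\le\delta\ \text{ for all }i,j\quad\Longrightarrow\quad2\lambda_i\Delta(z,x_i)\le\delta\ \text{ for all }i.\tag{A2}$$

**Lemma A.1.** *Let $\Delta$ be a defect kernel on $X=\mathrm{conv}\{\pm u_1,\dots,\pm u_r\}$, with $\Delta(u_i,-u_i)\le\delta$ for all $i$. Then $\Delta(x,y)\le6r\delta$ for all $x,y\in\frac12X$.*

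*Proof.* The weights $(1,1,-1,-1)$ at $(u_i,-u_i,u_j,-u_j)$ show that $\Delta(\pm u_i,\pm u_j)\le2\delta$.

Write $y=\frac12(2y)+\frac1{4r}\sum_i(u_i+(-u_i))$. This expresses $y$ as a convex combination in which each point $\pm u_i$ has weight at least $1/(4r)$. By (A2), $\Delta(y,\pm u_i)\le4r\delta$.

Finally, $x=\frac13y+\frac23w$ with $w=(3x-y)/2\in X$. Apply (A2) to the points $y,\pm u_1,\dots,\pm u_r$. ∎

**Lemma A.2.** *If $m$ is even and $\nu_T(v)\ge m$, then*
$$T(sv)=sMv+O(|s|^{m/2}),\qquad \Delta_T(sv,-sv)=O(s^m).$$

*Proof.* Let $\xi(s)=T(sv)$. The weights $(\frac12,\frac12,-1)$ at $(0,sv,sv/2)$ in (A1) give
$$|\xi(s)-2\xi(s/2)|^2\le\Delta_T(sv,0)=O(s^m).$$
The $j$-th Taylor coefficient of $\xi(s)-2\xi(s/2)$ is $1-2^{1-j}$ times that of $\xi$. So the coefficients of $\xi$ with $2\le j<m/2$ vanish, which is the first claim. The second follows from
$$\Delta_T(sv,-sv)=2\Delta_T(sv,0)+2\Delta_T(-sv,0)+|\xi(s)+\xi(-s)|^2.\qquad∎$$

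In particular, if $T$ is analytic on a ball about $0$, then
$$Tw=Mw\quad\text{for every }w\in V_\infty(T)\text{ in that ball.}\tag{A3}$$

### A.2 Proof of Proposition 1

Write $\Delta=\Delta_T$.

**Step 1: Subspaces.** The set $V_m$ is closed under scalar multiplication. If $v,w\in V_m$, then both $0$ and $s(v+w)/4$ lie in $\frac12\mathrm{conv}\{\pm sv,\pm sw\}$. The two lemmas give $\Delta(s(v+w)/4,0)=O(s^m)$, so $v+w\in V_m$. The case $m=\infty$ follows by intersection.

**Step 2: Upper bound.** Suppose $\Phi(x),\Phi(y)\le t$, with $t$ small. Put $u_i=2d\,t^{1/m_i}e_i$. Then $x,y\in\frac12\mathrm{conv}\{\pm u_i\}$, and Lemma A.2 gives $\Delta(u_i,-u_i)\le Ct$. By Lemma A.1,
$$\Delta(x,y)\le C\max\{\Phi(x),\Phi(y)\}.\tag{A4}$$
Since also $|x|^m\le C\Phi(x)$, the upper bound in (i) follows.

**Step 3: A limit kernel.** Let $\delta_t$ be the linear map with $\delta_te_i=t^{1/m_i}e_i$, so that $\Phi(\delta_tx)=t\Phi(x)$. Expand $\Delta$ at $(0,0)$ to total degree $m$, and give the $i$-th coordinate of each argument the weight $1/m_i$.

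For bounded $x,y$, the remainder at $(\delta_tx,\delta_ty)$ is $O(t^{1+1/m})$. By (A4), the terms of weight less than one vanish. Hence
$$t^{-1}\Delta(\delta_tx,\delta_ty)\longrightarrow Q(x,y)\qquad(t\downarrow0)$$
uniformly on bounded sets, where $Q$ is a polynomial with $Q(\delta_tx,\delta_ty)=tQ(x,y)$. Because $\delta_t$ is linear, $Q$ is a defect kernel on $\mathbb R^d$.

**Step 4: Lower bound.** Let $Z=\{a:Q(a,0)=0\}$ and take $a\in Z$. By (A2), $Q(sa,0)=0$ for $0<s<1$. A second application gives $Q(s'a,sa)=0$ for $0<s'<s<1$. Since $Q$ is a polynomial, this holds for all real $s,s'$.

Thus $\mathbb Ra\subset Z$ and $Q(a,-a)=0$. Lemma A.1 with $\delta=0$ now shows that $Z$ is closed under addition, so $Z$ is a subspace.

This subspace is invariant under $\delta_2$. It is therefore the sum of its intersections with the eigenspaces $E_j=\mathrm{span}\{e_i:m_i=j\}$. If $j<m$, every nonzero $v\in E_j$ has type exactly $j$, and so
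$$Q(v,0)=\lim_{s\to0}s^{-j}\Delta(sv,0)>0.$$
It follows that $Z\subset V_m$.

Let $\Pi$ be the orthogonal projection onto $V_m$. The function $Q(x,0)+|\Pi x|^m$ is positive on the compact set $\{\Phi=1\}$. By Step 3,
$$\Delta(\delta_tx,0)+|\Pi\delta_tx|^m\ge ct$$
on that set for all small $t$. This proves (i).

**Step 5: Proof of (ii).** Fix a small $x\ne0$ and a unit vector $v\in V_m$. Put $t=\Phi(x)$ and
$$g(s)=\langle Tx,T(sv)\rangle-s\langle x,v\rangle=\tfrac12\big(\Delta(x,sv)-\Delta(x,0)-\Delta(sv,0)\big).$$
For $|s|\le t^{1/m}$ we have $\Phi(sv)\le t$, so (A4) gives $|g(s)|\le Ct$.

The $m$-th derivative of $g$ is bounded independently of $x$ and $v$. Hence the Taylor polynomial of $g$ of degree $m-1$ is also $O(t)$ on this interval. Rescale the interval to $[-1,1]$. Equivalence of norms on polynomials of degree below $m$ gives $t^{1/m}|g'(0)|\le Ct$, which is (ii).

**Step 6: Uniformity.** On a compact set of fixed points with the same type function, one basis serves at all points. The Taylor remainders above are uniformly bounded, and the coefficients of $Q$ depend continuously on the base point. The positive minimum in Step 4 is therefore bounded away from zero, and all the estimates are uniform. ∎

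### A.3 Proof of Proposition 2

(i) It suffices to treat finite even $m\ge4$. We have
$$\Delta_{S\circ T}(sv,0)=\Delta_T(sv,0)+\Delta_S(T(sv),0).$$
Both terms are nonnegative, so $V_m(S\circ T)\subset V_m(T)$.

Let $v\in V_m(T)$. By Lemma A.2, $|T(sv)-sMv|^2=O(s^m)$. The function $\Phi$ associated with $S$ satisfies $\Phi(x+w)\le C(\Phi(x)+|w|^2)$ for small $x,w$. By Proposition 1(i), $\Delta_S(T(sv),0)=O(s^m)$ if and only if $\Delta_S(sMv,0)=O(s^m)$.

(ii) Iterate (i). Invariance of the intersection follows from the Cayley–Hamilton theorem, and maximality is immediate.

(iii) Linearizing (1) gives $|Mv|^2\le|v|^2-\gamma|Mv-v|^2$. On $V_4(T)$ we have $|Mv|=|v|$, so $Mv=v$. Now use (i).

(iv) The coefficient of $s^2$ in $\Delta_T(sv,0)$ is $1-|Mv|^2$. If it vanishes, then
$$2s\big(s-\langle T(sv),Mv\rangle\big)=\Delta_T(sv,0)+|T(sv)-sMv|^2.$$
By Lemma A.2, the right side has order exactly $\nu_T(v)$. Compare Taylor coefficients. ∎

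## Appendix B. Classification of the Rates

### B.1 Preliminaries

Take $p=0$. Call a finite family $\mathcal U$ of smooth blocks *adapted* if its members have the same subspaces $V_m$ and their derivatives at $0$ preserve these subspaces. By Proposition 2, the following families are adapted:

- $\{T^d\}$, in the setting of Theorem 3;
- all products of $J$ blocks that contain every $S_i$, in the setting of Theorem 4. Here $V_m=\bigcap_iV_m(S_i)$.

Fix an adapted family and an even $m\ge4$, which we call the *level*. Let $\Pi$ be the orthogonal projection onto $V_m$. Let $m'$ be the largest type smaller than $m$, with $m'=2$ if there is none.

For $U\in\mathcal U$, the matrix $M=U'(0)$ has norm at most one and acts isometrically on $V_m$. Thus $MV_m=V_m$ and $M^\top Mv=v$ on $V_m$. So $M^\top V_m=V_m$, and $M$ commutes with $\Pi$.

Put $H_U(x)=|x|^2-|Ux|^2+|x|^m$. For $v\in V_m$ we have $\langle x,v\rangle=\langle M\Pi x,Mv\rangle$, so Proposition 1(ii) bounds $|\Pi Ux-M\Pi x|$. Together with Proposition 1(i), this gives a constant $C_0$ such that, near $0$,
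$$\big||\Pi Ux|-|\Pi x|\big|\le C_0H_U(x)^{1-1/m},\tag{B1}$$
$$|x-\Pi x|^{m'}\le C_0H_U(x).\tag{B2}$$

Choose $\theta\in(0,\frac12]$ with $2C_0\theta^{1/m}\le\frac1{16}$. Then choose $\rho>0$ so that (B1) and (B2) hold for $|x|\le\rho$ and
$$\theta\rho^{2-m}\ge1,\qquad(2C_0/\theta)^{1/m'}\rho^{m/m'-1}\le\tfrac1{16},\qquad C_0\rho^{m-m'}\le2^{-m'-1}.$$

Put $a=1/(m-2)$. Write $\omega_j(n)=n^{-1/(j-2)}$ for $j\ge4$, and let $\omega_2(n)$ stand for $\beta^n$ with some $\beta<1$.

### B.2 A Gap Between Consecutive Rates

Consider a sequence satisfying, for all $n\ge n_*$,
$$x_{n+1}=U_nx_n+\varepsilon_n,\qquad U_n\in\mathcal U,\qquad|x_n|\le\rho,\qquad\sum_{i\ge n}|\varepsilon_i|\le\tau_n:=A(n+1)^{-b}.\tag{B3}$$
Assume that $A=0$ or $b>a$. Increase $n_*$ so that $\frac38(\theta/n)^a>16\tau_n$ for $n>n_*$. No increase is needed when $A=0$.

Call a time $n\ge n_*$ *good* if
$$|x_n|>16\tau_n\qquad\text{and}\qquad|\Pi x_n|>|x_n|/2.$$

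**Lemma B.1.**

*(a) If $n_0$ is good, then $|\Pi x_n|\ge|x_n|/3>0$ for all $n\ge n_0$, and $|x_n|\gtrsim n^{-a}$.*

*(b) If no time is good, then $|x_n|\lesssim\omega_{m'}(n)+\tau_n$.*

*Proof.* (a) Put $R=|x_{n_0}|$ and $l=\lceil\theta R^{2-m}\rceil\le2\theta R^{2-m}$. Define the unperturbed orbit by $y_0=x_{n_0}$ and $y_{j+1}=U_{n_0+j}y_j$. By nonexpansiveness, $|y_j|$ is nonincreasing and $|y_j-x_{n_0+j}|\le R/16$.

With $H_j=H_{U_{n_0+j}}(y_j)$, telescoping gives
$$\sum_{j<l}H_j\le R^2+lR^m\le2R^2.$$
By (B1) and Hölder's inequality, for every $j\le l$,
$$\big||\Pi y_j|-|\Pi y_0|\big|\le C_0\,l^{1/m}(2R^2)^{1-1/m}\le2C_0\theta^{1/m}R\le R/16.$$
Some $j<l$ has $H_j\le2R^2/l\le2R^m/\theta$. For this $j$, (B2) gives $|y_j-\Pi y_j|\le R/16$. Hence
$$|y_l|\le|y_j|\le|\Pi y_0|+R/8.$$

Put $n_1=n_0+l$. For $n_0\le n\le n_1$ we obtain
$$|\Pi x_n|\ge|\Pi y_0|-R/8\ge3R/8,\qquad|x_n|\le17R/16.\tag{B4}$$
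At the endpoint,
$$|x_{n_1}|\le|\Pi y_0|+3R/16\le|\Pi x_{n_1}|+5R/16<2|\Pi x_{n_1}|.$$
Also $n_1\ge\theta R^{2-m}$, so $|x_{n_1}|\ge\frac38(\theta/n_1)^a>16\tau_{n_1}$. Thus $n_1$ is good.

Repeating the argument gives good times $n_0<n_1<n_2<\cdots$, with (B4) on each interval. This proves the first claim. For $i\ge1$ and $n_i\le n\le n_{i+1}$ it also gives
$$|x_n|\ge\tfrac38|x_{n_i}|\ge(\tfrac38)^2(\theta/n)^a.$$

(b) Whenever $|x_j|>16\tau_j$, we have $|x_j-\Pi x_j|\ge|x_j|/2$. By (B2) and the choice of $\rho$,
$$|x_j|^2-|U_jx_j|^2\ge2c|x_j|^{m'}$$
for a fixed $c>0$. Therefore
$$|x_{j+1}|\le\varphi(|x_j|)+|\varepsilon_j|,\qquad\varphi(R)=R-cR^{m'-1}.$$
Decrease $c$ so that $0\le\varphi'\le1$ on $[0,\rho]$. The iterates satisfy $\varphi^j(\rho)\lesssim\omega_{m'}(j)$. This is clear for $m'=2$. For $m'>2$ it follows from $\varphi(R)^{2-m'}\ge R^{2-m'}+(m'-2)c$.

Let $n$ be large and put $h=\lfloor n/2\rfloor$. If $|x_j|\le16\tau_j$ for some $j\in[h,n]$, then $|x_n|\le17\tau_h$. Otherwise, induction using $0\le\varphi'\le1$ gives $|x_n|\le\varphi^{n-h}(\rho)+\tau_h$. Either bound proves (b). ∎

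### B.3 Proof of Theorems 3–5

**Step 1: Grouping the layers.** Group the layers into consecutive runs of length $d$ for Theorem 3, or $J$ for Theorem 4. For Theorem 5, group the reference layers $\bar T_n$ in the same way.

By nonexpansiveness, the error of a run near $0$ is at most the sum of the corresponding $\epsilon_i$. The subsequence at the ends of the runs therefore satisfies (B3) eventually, at every level. We have $A=0$ for Theorems 3 and 4, and in that case we read $b=\infty$ in the comparisons below.

The original sequence satisfies $|x_{n'}|\le|x_n|+\sum_{i>n}\epsilon_i$ for large $n\le n'$. Each asserted rate thus passes from the subsequence to the full sequence. From now on, $x_n$ denotes the subsequence.

**Step 2: The three alternatives.** Let $2=t_0<t_1<\cdots<t_s$ list the finite types of $\mathcal U$, with $2$ included in any case.

Suppose the convergence is not subpolynomial. Then $\liminf n^\alpha|x_n|<\infty$ for some $\alpha>0$. Choose a level $m>t_s$ with $1/(m-2)<\min\{\alpha,b\}$. The conclusion of Lemma B.1(a) fails at this level, so part (b) gives $|x_n|\lesssim\omega_{t_s}(n)+\tau_n$.

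Let $j$ be the least index with
$$|x_n|\lesssim\omega_{t_j}(n)+\tau_n.$$
If $j=0$ and $A=0$, the convergence is exponential. If $A>0$, and either $j=0$ or $1/(t_j-2)\ge b$, then $|x_n|\lesssim n^{-b}$.

In the remaining case, apply the lemma at level $m=t_j$, where $m'=t_{j-1}$. Minimality of $j$ excludes the conclusion of (b). Part (a) then gives $|x_n|\asymp n^{-1/(t_j-2)}$.

**Step 3: Analytic blocks.** Choose a level with $V_m=V_\infty$ and $a<b$. For $U\in\mathcal U$, $M=U'(0)$ and $w\in V_\infty$ with $|w|=\rho$, (A3) gives
$$0\le\Delta_U(x,w)=\Delta_U(x,0)+2\big(\langle Ux,Mw\rangle-\langle x,w\rangle\big).$$
As $w$ varies, this yields
$$|\Pi Ux-M\Pi x|\le\Delta_U(x,0)/(2\rho).$$
Moreover, $\Delta_{U_i}(x_i,0)\le|x_i|^2-|x_{i+1}|^2+2\rho|\varepsilon_i|$. Summing over $i\ge n$ and using $x_i\to0$, we get
$$|\Pi x_n|\lesssim|x_n|^2+\tau_n.$$

If the convergence were subpolynomial, Lemma B.1 would provide a good time. Then $|x_n|\le3|\Pi x_n|$ eventually, which forces $|x_n|\lesssim\tau_n$. This is a contradiction.

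**Step 4: Every exponent is attained.** Let $A=0$ and let $t\ge4$ be a finite type. Work at level $m=t+2$, so that $m'=t$, and put $V=V_{t+2}$. Choose a small nonzero $z\in V_t\cap V^\perp$.

For $y$ in the ball $B=\{y\in V:|y|\le|z|\}$, let $x_n(y)$ be the orbit of $z+y$. We claim that one of these orbits has no good time. This is clear if $V=\{0\}$.

Otherwise, put $M_n=U_n'(0)$ and define continuous maps $g_n:B\to V$ by
$$g_n(y)=\big((M_{n-1}\cdots M_0)|_V\big)^{-1}\Pi x_n(y),\qquad g_0(y)=y.$$
For $y\in\partial B$, time $0$ is good. Hence $|g_n(y)|\ge|x_n(y)|/3>0$ for every $n$. If $z$ is small enough, then on $\partial B$,
$$|g_{n+1}-g_n|=|\Pi(U_nx_n-M_nx_n)|\le C|x_n|^2<|g_n|.$$
The linear homotopy from $g_n$ to $g_{n+1}$ therefore avoids $0$ on $\partial B$. Every $g_n$ has Brouwer degree one, and so has a zero $y_n\in B$.

Let $y$ be a cluster point of $(y_n)$. Goodness of a given time is an open condition on the starting point. If time $j$ were good for $y$, it would be good for some $y_n$ with $n>j$. Lemma B.1(a) would then give $g_n(y_n)\ne0$. This proves the claim.

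For this $y$, Lemma B.1(b) gives $|x_n(y)|\lesssim n^{-1/(t-2)}$. On the other hand, $z+y$ is a nonzero element of $V_t$, so time $0$ is good at level $t$. Lemma B.1(a) gives the matching lower bound. ∎

### B.4 Proof of Corollary 1

By Proposition 2(iv), the finite types of each block are at most $\kappa+1$. Its subspaces $V_m$ therefore do not depend on $m$ once $m>\kappa+1$. By Proposition 2(i), the same holds for every product of the blocks. Every element of $\Lambda$ is thus at least $1/(\kappa-1)$, and the bound follows from Theorems 3 and 4. Sharpness follows from Example 1 and Theorem 3(iii). ∎

## Appendix C. Proofs of the Scaling Laws

### C.1 Scaling Law of Training Steps

Put $h_K=\ell(W_K)-\min\ell$. For any minimizer $W^*$, with $R_K=|W_K-W^*|$, the descent lemma and convexity give the standard inequalities
$$|W_{K+1}-W_K|^2\le2\eta(h_K-h_{K+1}),\qquad2\eta h_{K+1}\le R_K^2-R_{K+1}^2.$$
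They imply that $W_K$ converges to a minimizer, which we take as $W^*$.

The map $I-\eta\nabla\ell$ is an analytic block at $W^*$. By Theorem 3, either the convergence is exponential or $R_K\asymp K^{-1/(2k)}$ for some $k$.

In the second case, monotonicity of $h_K$ gives $2\eta Kh_{2K}\le R_K^2$, which is the upper bound on the loss. For the lower bound, fix an integer $J$ with $R_{JK}\le R_K/2$ for all large $K$. By the Cauchy–Schwarz inequality,
$$R_K^2/4\le|W_K-W_{JK}|^2\le2\eta JKh_K.$$
This proves Corollary 2. ∎

### C.2 Scaling Law of Model Size

We prove Theorem 6. Let $U=T^d$, which is defined near every fixed point of $T$. Let $p_0$ be a fixed point in the interior of $D$.

**Step 1: The fixed point set.** The fixed points of a Euclidean nonexpansive map on a convex domain form a convex set. Let $p_0+F$ be the affine hull of this set. The analytic map $T-I$ vanishes on a relatively open subset of the connected set $\Omega\cap(p_0+F)$. Hence
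$$\mathrm{Fix}(T)=\Omega\cap(p_0+F).$$

**Step 2: Types do not depend on the fixed point.** Take $p\in\mathrm{Fix}(T)$, a small $w\in F$, and $x=p+sv$. The function $y\mapsto\Delta_U(x,y)$ is affine and nonnegative on the fixed points near $p$. Therefore
$$\Delta_U(x,p+w)\le2\Delta_U(x,p),\qquad\Delta_U(x,p+2w)\le2\Delta_U(x,p).$$
The point $p+w+sv/3$ is the barycenter of $x$, $p+w$ and $p+2w$. By (A2),
$$\Delta_U(p+w+sv/3,\ p+w)\le3\Delta_U(p+sv,\ p).$$
So the type of $v$ at $p+w$ is at least its type at $p$. Exchanging the two points gives equality.

The type function of $U$ is thus locally constant on $\mathrm{Fix}(T)$, and hence constant. By Proposition 1, the constants $C_0,\theta,\rho$ of Appendix B.1 can be chosen uniformly on compact sets of fixed points, at each level.

**Step 3: $V_\infty(U)=F$.** The inclusion $F\subset V_\infty(U)$ is clear. Conversely, let $w\in V_\infty(U)$ be small and put $M=T'(p_0)$. By Proposition 2(ii) and (A3),
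$$T^n(p_0+w)=p_0+M^nw.$$
This orbit converges, while $|M^{n+1}w-M^nw|=|Mw-w|$ for every $n$. So $Mw=w$, and $w\in F$.

**Step 4: Uniform upper bound.** Let $t$ be the largest finite type of $U$, with $t=2$ if there is none. Let $\pi$ be the orthogonal projection onto $p_0+F$, and put $h(x)=|x-\pi x|$. For small $\varrho>0$, the set
$$\Omega'=\{x:\mathrm{dist}(x,\mathrm{Fix}(T)\cap D)<\varrho\}$$
is invariant under $T$, and $\pi(\Omega')$ lies in a compact set of fixed points.

Apply (B2) at the base point $\pi x$ and at level $t+2$, where $V_{t+2}=F$. After decreasing $\varrho$, we obtain $\Delta_U(x,\pi x)\ge2c\,h(x)^t$ on $\Omega'$. Hence
$$h(Ux)\le|Ux-\pi x|\le h(x)-c\,h(x)^{t-1}.$$
As in Lemma B.1(b), $h(U^nx)\lesssim\omega_t(n)$ uniformly on $\Omega'$.

For $y\in\Omega'\cap D$, the orbit of $y$ stays within distance $h(y)$ of $\pi y$. Thus $|y-T^*y|\le2h(y)$. The relatively open sets $\{x\in D:T^nx\in\Omega'\}$ increase with $n$ and cover $D$, so one of them equals $D$. Since $|T^nx-T^*x|$ is nonincreasing in $n$, it follows that
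$$\sup_{x\in D}|T^nx-T^*x|\lesssim\omega_t(n).$$
This proves (i) and the upper bound in (ii).

**Step 5: Lower bound on an open set.** Suppose $t=2k+2\ge4$. Let $\Pi$ project orthogonally onto $V_t$, and choose a small nonzero $z\in V_t\cap F^\perp$. Consider the ball
$$B=\{x:|x-p_0-z|<|z|/3\}\subset D.$$
For $x\in B$, put $p=T^*x\in p_0+F$. Since $z\perp F$ and $F\subset V_t$,
$$|x-p|>2|z|/3,\qquad|(I-\Pi)(x-p)|<|z|/3.$$
Also $|x-p|\le2|x-p_0|\le3|z|\le\rho$, where $\rho$ is the uniform radius at level $t$.

Time $0$ is therefore good for the $U$-orbit of $x$, based at its own limit $p$. Lemma B.1(a) and monotonicity give
$$\liminf_{n\to\infty}n^{1/(2k)}|T^nx-T^*x|>0\qquad(x\in B).$$
Since $\mu(B)>0$, Fatou's lemma gives the lower bound in $L^1(\mu)$, and hence in every $L^q(\mu)$. ∎
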